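# Strategy-Proof Clustering with Euclidean Preferences: Existence without Efficiency, and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perote-Peña and Perote proved that no admissible clustering method with efficient public locations is strategy-proof. We ask whether the clusters themselves can be formed truthfully when efficiency is dropped, and how far agents must then travel. For $n\ge3$ agents with Euclidean preferences in $\mathbb R^m$, we construct a deterministic, anonymous and strategy-proof method in which agents at distance at most 1 always share a facility and nobody travels more than $(\lfloor n/2\rfloor-1)\sqrt m+1$. This bound is optimal on the line. Among anonymous methods, it is optimal in every dimension for $n\le5$. We also show that every anonymous strategy-proof method that groups close agents and keeps travel bounded offers two coinciding agents a Cartesian product of locations. For $n\ge4$, this forces a worst-case distance of at least $\sqrt m+1$.

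*JEL classification numbers:* C44, D70.

*Keywords:* clustering, strategy-proofness, Euclidean preferences, option sets.

## 1 Introduction

Suppose that a region is to be divided into school districts on the basis of the addresses that families declare. The number of schools is free, but close neighbors must attend the same school and no family should be sent very far. A map drawn in advance may separate two neighbors, so the borders have to respond to the reports. A family may then try to move a border by lying.

Perote-Peña and Perote (2003) proved that such manipulation is unavoidable when each facility is efficient for its cluster. Their proof uses very asymmetric single-peaked preferences, although their motivating example is the cost of transport. It leaves open whether the obstacle is the grouping or the efficient location. We show that, when agents care only about distance, efficiency is still impossible but truthful grouping is not. The question then becomes how much travel it requires.

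Without incentives, the best worst-case distance is $(n-1)/2$ in every dimension. With incentives, it is $\lfloor n/2\rfloor$ on the line, and it is 1 for three agents in any dimension. For four or five agents and anonymous methods, it is exactly $\sqrt m+1$. The reason is that an anonymous method must offer two coinciding agents a grid of options, whose gaps cross the whole space. For $n\ge6$ and $m\ge2$ our bounds for anonymous methods do not meet, but they give the order of growth in each parameter when the other is fixed. We do not know whether anonymity is needed for the bound $\sqrt m+1$.

Earlier work mostly fixes the number of facilities; see Moulin (1980), Miyagawa (2001) and Fotakis and Tzamos (2014). Working coordinate by coordinate is classical, as in Border and Jordan (1983). For one facility, Kim and Roush (1984) derived orthogonal axes from continuity and anonymity in the plane, and Peters, van der Stel and Storcken (1993) related continuity to convexity of the range.

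The closest structural work is Jia (2026). It obtains orthogonal axes in every dimension for unanimous, anonymous, translation-equivariant rules with bounded individual influence. Those rules are continuous. Ours jump, have non-convex ranges, and give two agents a common outcome only while they are close. Rectangles also appear in the planar study of public bads by Öztürk, Peters and Storcken (2014), and strictly convex frontiers are studied by Chen and Wang (2026).

Section 2 contains the model and the construction, Section 3 the grid structure, and Section 4 the lower bounds.

## 2 The model and the possibility result

There are $n\ge3$ agents. Agent $i$ has a peak $x_i\in\mathbb R^m$ and prefers points closer to it. An *allocation method* is a function $f:(\mathbb R^m)^n\to(\mathbb R^m)^n$. At the reported profile $\mathbf x$, agent $i$ must use the facility at $f_i(\mathbf x)$. Agents with the same facility form a *cluster*.

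**Definition 1** *A method is **cohesive** if $|x_i-x_j|\le1$ implies $f_i(\mathbf x)=f_j(\mathbf x)$. Its **radius** is $\sup_{\mathbf x,i}|x_i-f_i(\mathbf x)|$.*

**Definition 2** *A method is **strategy-proof** if $|x_i-f_i(\mathbf x)|\le|x_i-f_i(x_i',\mathbf x_{-i})|$ for all $\mathbf x,i,x_i'$. It is **anonymous** if permuting the reports permutes the outcomes in the same way.*

Perote-Peña and Perote call a clustering *admissible* if agents within some distance $\widetilde d$ share a cluster, and an agent at distance at least some $\widehat d$ from all others is alone. We have normalized $\widetilde d=1$. A cohesive method of finite radius $R$ is admissible with any $\widehat d>2R$.

Restricting preferences is not enough to escape their theorem.

**Proposition 3** *With Euclidean preferences, no admissible clustering with a Pareto-efficient location in each cluster is strategy-proof.*

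**Proof.** An efficient location lies in the convex hull of its cluster's peaks. Put agents $3,\dots,n$ more than $3\widehat d$ from the origin and from each other. Put agent 1 at $0$ and agent 2 at $te$, where $|e|=1$ and $0\le t\le\widehat d$. Agent 2 is served at $\xi(t)e$, with $0\le\xi(t)\le t$ and $\xi(\widehat d)=\widehat d$.

Under strategy-proofness, the range of $\xi$ is closed and consists of fixed points. Suppose it omits $t_0$, and let $t_1$ be its least element above $t_0$. An agent just below $t_1$ is served below $t_0$ and gains by reporting $t_1$. So agent 2 always gets her peak. The same holds for agent 1, which is impossible when they are close but distinct. ■

For a nonempty closed set $A$, let $d_A(x)$ be the distance from $x$ to $A$, and let $\pi_A(x)$ be the set of nearest points.

**Theorem 4** *There is an anonymous, cohesive and strategy-proof method of radius at most $(k-1)\sqrt m+1$, where $k=\lfloor n/2\rfloor$.*

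**Proof. Step 1: the line.** Let $c$ be the lower median report and put $p_0=c$. Given $p_j$, let $b_j$ be the least $b\ge p_j$ such that $(b-1,b]$ contains no report. Stop if no report exceeds $b_j$. Otherwise let $y_j$ be the least such report, and put
$$p_{j+1}=\max\{2b_j-p_j,\ y_j\}.$$
Serve the reports in $[c,b_0]$ at $c$, and those in $(b_j,b_{j+1}]$ at $p_{j+1}$. Treat the left of $c$ symmetrically. This method is anonymous. It is cohesive because reports on opposite sides of a border are more than 1 apart.

Consider an agent with peak $t>c$; the case $t<c$ is symmetric. Run the construction from the same $c$ without her, obtaining $\bar p_j,\bar b_j$ for $0\le j\le J$. Put $\bar p_{J+1}=\bar b_{J+1}=\infty$ and
$$I_0=\{c\},\qquad I_{j+1}=[2\bar b_j-\bar p_j,\ \bar p_{j+1}].$$
A report $t'>c$ leaves the median unchanged. If $t'\le\bar b_0$, she is served at $c$. If $\bar b_j<t'\le\bar b_{j+1}$, stages $0,\dots,j$ are unchanged and $p_{j+1}$ is the point of $I_{j+1}$ nearest to $t'$. She is served there, because either $t'\le p_{j+1}$, or $p_{j+1}=\bar p_{j+1}$ and $b_{j+1}\ge\bar b_{j+1}$.

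Since $\bar b_j$ lies midway between $I_j$ and $I_{j+1}$, the truth gives her a nearest point of $\bigcup I_j$. A report $t'\le c$ produces a median in $[t',c]$, and hence a location at most $c$. So the method is strategy-proof.

Let $O$ be the closed set of locations that an agent at $t$ can obtain. We claim:

(P) *If $d_O(t)>k-1$ then, up to reflection, there is $p\in O$ with $p<t$ such that every other report is at most $p+k-1$.*

Indeed, take $t>c$. Then $t$ lies between some $I_j$ and $I_{j+1}$ with $\bar b_j-\bar p_j>k-1$. The interval $[\bar p_j,\bar b_j)$ is covered by the intervals $[y,y+1)$, where $y\ge c$ is another agent's report. There are at most $k$ such values $y$, so all are needed and $\bar b_j-\bar p_j\le k$. Thus every other report is below $\bar b_j$, and hence at most $\bar b_j-1\le\bar p_j+k-1$.

**Step 2: any dimension.** Apply Step 1 in each coordinate. The resulting method $g$ is anonymous and cohesive. It gives agent $i$ a nearest point of a set $O=O_1\times\dots\times O_m$ determined by the other reports. Let $W$ be the union of the closed unit balls around those reports, and put
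$$O^*=\{z:\ |w-z|\ge d_O(w)\text{ for all }w\in W\}\supseteq O.$$
Define $f_i=g_i$ if $x_i\in W$. Otherwise let $f_i$ be the lexicographically least point of $\pi_{O^*}(x_i)$. In both cases $f_i\in\pi_{O^*}(x_i)$, so $f$ is strategy-proof. It is anonymous, and it is cohesive because close agents receive their outcomes under $g$.

**Step 3: the radius.** Given a peak $x$, let $S$ be the set of coordinates $r$ with $d_{O_r}(x_r)>k-1$. By (P), after translating and reflecting, each $r\in S$ has $0\in O_r$, $x_r>0$, and all other reports at most $k-1$ in that coordinate.

Put $\rho=(k-1)\sqrt{|S|}+1$. For $r\notin S$, take $z_r\in\pi_{O_r}(x_r)$. Let $z_S=0$ if $|x_S|\le\rho$. Otherwise let $z_S$ be the positive multiple of $x_S$ of length $\max\{|x_S|,2\rho\}$.

For $w\in W$, the positive part of $w_S$ has length at most $\rho$. Hence
$$|w-z|^2-d_O(w)^2\ge|w_S-z_S|^2-|w_S|^2\ge|z_S|^2-2\rho|z_S|\ge0 .$$
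So $z\in O^*$, and
$$|x-z|^2\le\rho^2+(k-1)^2(m-|S|)\le\big((k-1)\sqrt m+1\big)^2 .\qquad■$$

## 3 The structure of anonymous methods

Write $B(x)$ for the open unit ball around $x$.

**Definition 5** *A **pair rule** on a Euclidean space assigns a point $F(x,y)=F(y,x)$ whenever $|x-y|<1$, in such a way that $|x-F(x,y)|$ is bounded and*
$$|x-F(x,y)|\le|x-F(x',y)|\qquad\text{for }x,x'\in B(y).$$
*Its **menu** $M$ is the closure of the set of points $F(x,x)$. Its **option set** $O(y)$ is the closure of $\{F(x,y):x\in B(y)\}$.*

If $f$ is anonymous, cohesive, strategy-proof and of finite radius, fixing $n-2$ reports gives the pair rule $F(x,y)=f_1(x,y,x_3,\dots,x_n)$. We shall prove that every menu is a Cartesian product.

For a nonempty closed set $A$, put
$$\varphi_A(x)=\max_{p\in A}\big(x\cdot p-\tfrac12|p|^2\big)=\tfrac12\big(|x|^2-d_A(x)^2\big).$$
We use the following standard facts.

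- The function $\varphi_A$ is convex, and $\partial\varphi_A(x)=\operatorname{conv}\pi_A(x)$.
- If $p\in\pi_A(x)$, then $p$ is the only nearest point for each point of $(x,p]$.
- Subdifferentials add. If a sum of two convex functions is differentiable at a point, or affine on a segment, so is each term.

Write $\varphi=\varphi_M$ and $\varphi_y=\varphi_{O(y)}$. By definition, $F(x,y)\in\pi_{O(y)}(x)$. Call $y$ *regular* if $\pi_M(y)$ is a single point.

The first lemma is a local-to-global argument of the kind studied by Carroll (2012).

**Lemma 6** *We have $F(x,x)\in\pi_M(x)$ and $O(y)\subseteq M$. Hence $\varphi_y\le\varphi$, with equality at $y$.*

**Proof.** If $|x-x'|<1$, then
$$|x-F(x,x)|\le|x-F(x,x')|\le|x-F(x',x')|.$$
For general $x'$, divide $[x,x']$ into short steps $x=x_0,\dots,x_J=x'$. The affine function $w\mapsto|w-F(x_{i+1},x_{i+1})|^2-|w-F(x_i,x_i)|^2$ is nonnegative at $x_i$ and nonpositive at $x_{i+1}$. It is therefore nonnegative at $x$. Summing proves the first claim.

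If $F(x,y)=z$, moving either report toward $z$ within the domain preserves the outcome. Contracting the two reports toward $z$ in small alternate steps gives $F(z,z)=z$. ■

If $y_\nu\to x$, a subsequence of $\varphi_{y_\nu}$ converges locally uniformly to some $\varphi_A$, because the distance functions are 1-Lipschitz and locally bounded. We call $\varphi_A$ a *limit at $x$*. It lies below $\varphi$ and touches it at $x$. In particular, $\varphi_x$ is a limit at $x$.

The next lemma compares an agent's response with the response on the diagonal. Jia (2026, Appendix B) makes a comparison of this kind for rules with convex range. Here it must also control jumps.

**Lemma 7** *(a) The difference of two limits at $x$ is positively homogeneous of degree one about $x$ on $B(x)$.*

*(b) If $y$ is regular, then $\varphi-\varphi_y$ is convex on $B(y)$.*

**Proof.** Let $|x_1-x_2|<1$ and $D=\varphi_{x_1}-\varphi_{x_2}$. For $w\in B(x_1)\cap B(x_2)$, put $z_i=F(w,x_i)\in\partial\varphi_{x_i}(w)$. The incentive constraint of $x_1$ reads
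$$D(w)\ge(w-x_1)\cdot(z_1-z_2).$$
For $y\in B(x_1)\cap B(x_2)$, the Lipschitz function $h(s)=D(x_1+s(y-x_1))$ thus satisfies $h\ge sh'$ almost everywhere on $(0,1)$. So $h(s)/s$ is nonincreasing. Together with the same argument for $x_2$, this gives
$$D(x_2+\lambda(y-x_2))\le\lambda D(y)\le D(x_1+\lambda(y-x_1)),\qquad0<\lambda<1.\tag{1}$$
Letting $x_1,x_2\to x$ proves (a).

For (b), take $a$ and $b=a+\ell e$ in $B(y)$, with $|e|=1$ and $\ell>0$. For small $\eta>0$ and large $J$, put
$$x_i=a+\frac{i\ell}{J}e,\qquad w_i=x_i+\lambda(y-x_i),\qquad L=\lambda\eta+(1-\lambda)\frac{\ell}{J}.$$
Let $D_i=\varphi_{x_{i+1}}-\varphi_{x_i}$ and $\Delta_i=\varphi_{x_i}(w_i+Le)-\varphi_{x_i}(w_i)$. By (1), and then by convexity of $\varphi_{x_{i+1}}$,
$$\lambda\,[D_i(y+\eta e)-D_i(y)]\le D_i(w_i+Le)-D_i(w_i)\le\Delta_{i+1}-\Delta_i .$$
Sum over $i$, let $J\to\infty$, and divide by $\lambda\eta$. Let $\eta\to0$ and then $\lambda\to0$. Writing $\partial^\pm$ for right and left derivatives along $e$, we get
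$$\partial^+\varphi_b(y)-\partial^+\varphi_a(y)\le\partial^+\varphi_b(b)-\partial^-\varphi_a(a)\le\partial^+\varphi(b)-\partial^-\varphi(a).\tag{2}$$

Since $y$ is regular, every limit at $y$ has gradient $\nabla\varphi(y)$ there. By (a), all these limits equal $\varphi_y$ on $B(y)$. Now
$$\partial^+\varphi_b(y)=\lim_{t\downarrow0}e\cdot F(y+te,b),\qquad F(y+te,b)\in\partial\varphi_{y+te}(b).$$
So $\partial^+\varphi_b(y)$ lies between $\partial^-\varphi_y(b)$ and $\partial^+\varphi_y(b)$, and likewise for $a$. By (2), the derivative of $\varphi-\varphi_y$ along any line in $B(y)$ is nondecreasing outside a countable set. This proves (b). ■

A convex set $C$ is a *summand* of $K$ if $K=C+C'$ for some convex $C'$. The counting in part (d) below is that of the unique sink orientations of Szabó and Welzl (2001).

**Lemma 8** *Let $Z=\pi_M(x)$, and let $0<\sigma<1$ satisfy $\sigma d_M(x)<1/2$. For $p\in Z$, put $y_p=x+\sigma(p-x)$ and $Z_p=\pi_{O(y_p)}(x)$.*

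*(a) We have $p\in Z_p\subseteq Z$, and $\operatorname{conv}Z_p$ is a summand of $\operatorname{conv}Z$.*

*(b) If $q\in Z$ and $w\in(x,q)\cap B(y_p)$, then $F(w,y_p)\in Z_p$.*

*(c) For $p\ne q$, the sets $Z_p$ and $Z_q$ intersect and are different.*

*(d) If $Z$ is the vertex set of a box, then $Z_p=\{p\}$ for some $p$.*

**Proof.** The point $y_p$ is regular and $F(y_p,y_p)=p$. Lemmas 6 and 7(b) give (a).

The function $\varphi$ is affine on $[x,q]$, so $\varphi_{y_p}$ is affine on $[x,q]\cap B(y_p)$. The affine minorant of $\varphi_{y_p}$ given by $F(w,y_p)$ touches it at $w$, and therefore at $x$. This is (b).

By (b), $F(y_p,y_q)\in Z_p\cap Z_q$. If $Z_p=Z_q$, then $q\in O(y_p)$ and $p\in O(y_q)$. The outcome $F(y_p,y_q)$ would have to be both $q$ and $p$. This proves (c).

A summand of a box is a box with parallel edges, so in (d) each $\operatorname{conv}Z_p$ is a face. Intersecting faces with the same edge directions coincide. By (c), the $2^j$ vertices of a $j$-dimensional box therefore receive different sets of edge directions. One of these sets is empty. ■

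A point of a hyperplane $P$ is *generic* if $\varphi|_P$ is differentiable there. Generic points are dense in $P$. They are the points whose nearest points in $M$ all have the same projection on $P$. A generic point thus has either one nearest point or two mirror images.

**Definition 9** *A hyperplane $P$ is a **wall** of half-width $a>0$ if every generic point of $P$ has two nearest points in $M$, both at distance $a$ from $P$. Its **slab** is $\{w:d_P(w)<a\}$.*

On a wall we have $d_M\ge a$, so its slab misses $M$. Both boundary hyperplanes of the slab meet $M$. Hence parallel slabs are equal or disjoint.

**Lemma 10** *(a) If $\pi_M(x)=\{p,q\}$ with $p\ne q$, the bisector $P$ of $p$ and $q$ is a wall of half-width $a=|p-q|/2$.*

*(b) In that case, put the origin on $P$. There are a unit normal $e$ and a limit $\psi$ at $x$, taken along regular points, such that $\varphi-\psi$ and $\psi-a\,d_P$ are convex on $B(x)$, and*
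$$\psi(y+te)=\psi(y)+at\qquad(y\in P,\ t\ge0,\ y+te\in B(x)).\tag{3}$$

*(c) If $b>0$ and $\varphi-b\,d_Q$ is convex on an open convex set meeting a hyperplane $Q$, then $Q$ is a wall of half-width at least $b$.*

**Proof.** By Lemma 8(c), we may assume that $Z_q=\{p,q\}$ and $Z_p=\{p\}$ along a sequence $\sigma\to0$. Write $q-p=2ae$. Let $\psi$ and $\psi^-$ be limits of $\varphi_{y_q}$ and $\varphi_{y_p}$. Both $\varphi-\psi$ and $\varphi-\psi^-$ are convex on $B(x)$.

Subgradient inequalities pass to the limit. So $\partial\psi(x)=[p,q]$ and $\partial(\varphi-\psi^-)(x)\supseteq[0,2ae]$. The latter forces $\partial\psi^-(x)=\{p\}$. Lemma 7(a) now gives
$$\psi(w)-\psi^-(w)=2a\max\{e\cdot w,0\}\qquad\text{on }B(x).$$
Hence $\psi-a\,d_P$ is convex there.

For almost every $w\in B(x)$ with $e\cdot w>0$, we have $\nabla\psi-\nabla\psi^-=2ae$. Also $\psi=w\cdot\nabla\psi-\frac12|\nabla\psi|^2$, and similarly for $\psi^-$. Subtracting gives $|\nabla\psi|=|\nabla\psi-2ae|$, that is, $e\cdot\nabla\psi=a$. This proves (b).

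By (b), $\varphi-a\,d_P$ is convex on $B(x)$. So each generic $y\in P\cap B(x)$ has two nearest points, at some distance $a(y)\ge a$ from $P$. Exchanging $x$ and $y$ gives $a(y)=a$. Any two generic points are joined by a chain of generic points with steps shorter than 1, which proves (a).

For (c), apply (a) at a generic point of $Q$ in the given set. ■

**Lemma 11** *Let $P$ be a wall with unit normal $e$ and half-width $a$. There is a pair rule $F'$ on $P$ whose menu $M'$ satisfies*
$$M'\pm ae\subseteq M,\qquad d_M^2=d_{M'}^2+a^2\ \text{ on }P.\tag{4}$$
*If $L$ is a wall of $F'$ of half-width $a'$, then $L+\mathbb Re$ is a wall of $F$ of half-width at least $a'$.*

**Proof.** Put the origin on $P$. Let $x,y\in P$ be generic with $|x-y|<1$, and take $\psi=\varphi_A$ at $x$ from Lemma 10(b).

The restrictions of $\varphi_x$ and $\psi$ to $P$ touch $\varphi|_P$ from below at $x$, so they have the same gradient there. By Lemma 7(a), they agree on $P\cap B(x)$. They are differentiable at $y$, because $\varphi-\psi$ is convex. Thus $F(y,x)$ and all points of $\pi_A(y)$ have the same projection on $P$ and the same distance from $y$. By (3), some point of $\pi_A(y)$ is at distance $a$ from $P$. Hence so is $F(x,y)$.

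The projection of $F$ on $P$ therefore satisfies Definition 5 at generic reports. For each $x\in P$, fix generic points $x^\nu\to x$, taking a constant sequence if $x$ is generic. Define $F'(x,y)$ as the limit of the projections of $F(x^\nu,y^\nu)$ along one fixed free ultrafilter. Weak inequalities are preserved, so $F'$ is a pair rule. Lemma 6 and Definition 9 give (4).

Use primes for the functions associated with $F'$. Then $\varphi'=\varphi|_P+a^2/2$, so the regular points of $F'$ are the generic points of $P$. For such $x$, we have $\varphi'_x=\psi+a^2/2$ on $P\cap B(x)$. By (3), the function
$$y+te\longmapsto\varphi(y+te)-\varphi'_x(y)\tag{5}$$
is convex on one of the two open halves of $B(x)$ cut off by $P$.

Apply Lemma 10(b) to $F'$ at a generic point $x'$ of $L$. We obtain generic points $x_\nu\to x'$ of $P$ with $\varphi'_{x_\nu}\to\chi$, where $\chi-a'd_L$ is convex on $P\cap B(x')$. Along a subsequence, the halves in (5) lie on the same side of $P$. Passing to the limit and adding $\chi-a'd_L$ shows that $\varphi-a'd_{L+\mathbb Re}$ is convex on an open half of $B(x')$. Lemma 10(c) finishes the proof. ■

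**Theorem 12** *Any two walls of a pair rule are parallel or orthogonal, and its menu is the complement of the union of their slabs. In particular, the menu is a product $M_1\times\dots\times M_m$ of closed subsets of the line, in some orthonormal basis.*

**Proof.** We use induction on $m$, the case $m=0$ being trivial.

**Step 1: orthogonality.** Let $P,Q$ be nonparallel walls, and take $F'$ on $P$ from Lemma 11. If $Q$ has half-width $b$, then $\varphi-b\,d_Q$ is convex near every point of $Q$. Restricting to $P$ and using Lemma 10(c), we see that $L=P\cap Q$ is a wall of $F'$. Let $e'$ be its unit normal in $P$ and $a'$ its half-width.

At a generic $y\in L$ we have $\pi_{M'}(y)=\{z\pm a'e'\}$ with $z\in L$. The projection of $\partial\varphi(y)$ on $P$ is the segment joining these two points. The slab of $L+\mathbb Re$ misses $M$, so every point of $\pi_M(y)$ projects to an endpoint. By (4),
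$$\pi_M(y)=\{z\pm a'e'\pm ae\}.$$
Thus $\partial\varphi(y)$ is a rectangle. It has a segment normal to $Q$ as a summand, and this segment must be parallel to a side. Hence $Q$ is orthogonal to $P$.

**Step 2: the boundary.** Let $\Pi\supseteq M$ be the complement of the slabs. By Step 1, it is a product of closed sets. Suppose $z\in\Pi$ lies on the boundary of the slab of a wall $P$. By Lemma 11, its projection on $P$ lies in no slab of $F'$. By induction that projection belongs to $M'$, so $z\in M$ by (4). Such points are dense in the boundary of $\Pi$, so $M$ contains that boundary.

**Step 3: the interior.** By Step 2, the set $\Omega=\Pi\setminus M$ is open. Suppose it is nonempty. Call the sets $\partial\varphi(x)$ *cells*. They cover $\mathbb R^m$, since $\varphi(x)-|x|^2/2$ is bounded. Choose a cell $K=\partial\varphi(x)$ meeting $\Omega$ whose dimension $s\ge1$ is least.

The open ball of radius $d_M(x)$ around $x$ meets $\Omega$ and misses $M$. By Step 2, it lies in $\Omega$. So all non-extreme points of $K$ lie in $\Omega$. If $s=1$, the midpoint of $K$ lies on a wall by Lemma 10(a), which is impossible. Hence $s\ge2$.

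We use the theorem of Asplund (1963): in a finite-dimensional compact convex set, every point of a $j$-dimensional face is a limit of points of exposed faces of dimension at most $j$. The proper exposed faces of the epigraph of the convex conjugate $\varphi^*$ are affine copies of the cells, and project onto them. Truncate this epigraph strictly above the copy of $K$. If $K$ had a face of dimension $j$ with $0<j<s$, Asplund's theorem would give a cell of dimension at most $j$ meeting $\Omega$, against the choice of $K$.

So every relative boundary point of $K$ is extreme. Therefore $K$ is a ball, and $Z=\pi_M(x)$ is its boundary sphere. A summand of a ball has a unique maximizer in every nonzero direction parallel to the ball. Hence each $\operatorname{conv}Z_p$ is either a point or an $s$-dimensional body whose whole boundary lies in $Z$. That is, $Z_p=\{p\}$ or $Z_p=Z$. Lemma 8(c) allows at most one $p$ of each kind, but $Z$ is infinite. This contradiction gives $M=\Pi$. ■

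## 4 The lower bounds

**Proposition 13** *The least radius of a cohesive method is $(n-1)/2$. On the line, every cohesive and strategy-proof method has radius at least $\lfloor n/2\rfloor$.*

**Proof.** Collinear agents with unit spacing share a facility, so one travels at least $(n-1)/2$. Conversely, join reports at distance at most 1, and serve each connected component at the metric center of a spanning tree. This method has radius $(n-1)/2$.

It remains to exclude a radius $R<k$ on the line when $n=2k$. Choose $s,\varepsilon>0$ with $s+\varepsilon\le1$ and $R<ks-\varepsilon$. At every profile with $x_i\in\{t+is,\ t+is+\varepsilon\}$, all agents share a facility in the interval $(t+ks+\varepsilon,\ t+(k+1)s)$.

The two possible peaks of each agent rank this interval in the same strict order. By strategy-proofness, switching between them does not move the facility. Switching all agents in turn replaces $t$ by $t+\varepsilon$. Repeating this contradicts the finite radius. ■

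A *gap* of a closed subset of the line is a component of its complement.

**Theorem 14** *Let $n\ge4$, and let $f$ be anonymous, cohesive and strategy-proof, with finite radius. Then:*

*(a) The radius is at least $\sqrt m+1$.*

*(b) If $m\ge2$, there are profiles in which two coinciding agents, arbitrarily far from all others, are served at distance at least $\sqrt{m-1}$.*

*(c) If $m\ge2$, the method does not commute with all rotations.*

**Proof.** Fix the reports of agents $5,\dots,n$. Let $T(y)$ be the menu of agents 1 and 2 when agents 3 and 4 report $y$. By Lemma 6,
$$G(x,y)=f_1(x,x,y,y,x_5,\dots,x_n)\in\pi_{T(y)}(x).$$
So $G$, restricted to $|x-y|<1$, is itself a pair rule. Let $M,\varphi,\varphi_y$ refer to $G$. Then $\varphi_y=\varphi_{T(y)}$ on $B(y)$. By Theorem 12, both $M$ and $T(y)$ are products, possibly in different bases.

Let $e_1,\dots,e_j$ be the axes along which $M$ has gaps, and choose $x$ lying on a wall normal to each of them. Then $\pi_M(x)$ is the vertex set of a box. Take $p$ from Lemma 8(d), and put $y=y_p$ and $T=T(y)$. The point $p$ is the only nearest point of $T$ to $x$, and also to $y$.

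We claim that *every factor of $T$ has a gap of length at least 2*. Suppose the factor $T_u$ along a unit axis $u$ has none. Write $w_u=u\cdot w$.

If a gap of $T_u$ has length $2c$ and central hyperplane $H$, then $\varphi_T-c\,d_H$ is convex. Lemmas 7(b) and 10(c) therefore give:

(W) *If the midpoint of the gap is less than 1 from $y_u$, then $H$ is a wall of $G$ of half-width at least $c$.*

**Case 1**: $x_u\ne p_u$. We may assume $x_u>p_u$. Then $x_u$ and $y_u$ lie strictly left of the midpoint of a gap $(p_u,p_u+2c)$ with $c<1$. By (W), $x$ lies in the slab of a wall of $G$ but not on that wall. This contradicts the choice of $x$.

**Case 2**: $x_u=p_u=y_u$. Then $u$ is parallel to none of $e_1,\dots,e_j$. By (W), no gap of $T_u$ has its midpoint less than 1 from $p_u$. So gaps neither end nor accumulate at $p_u$, which is therefore interior to $T_u$.

For all small $\eta>0$, putting $y_\pm=y\pm\eta u$, we get $G(y_\pm,y)=p\pm\eta u\in M$. Since $p$ is at the end of a gap along each $e_r$, the vector $u$ is orthogonal to $e_1,\dots,e_j$. Thus $y_\pm$ are regular, with nearest points $p\pm\eta u$.

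Let $z=G(y_+,y_-)$. The convex function $\theta=\varphi-\varphi_{y_-}$ is differentiable at $y$ and $y_+$, with
$$\nabla\theta(y)=\eta u,\qquad\nabla\theta(y_+)=p+\eta u-z .$$
Hence $u\cdot(p-z)\ge0$. Replacing $u$ by $-u$ gives equality. So $\theta$ is affine on $[y,y_+]$, its two gradients agree, and $z=p$.

An agent at $y$ facing $y_-$ thus receives $p-\eta u$, but obtains $p$ by reporting $y_+$. She prefers $p$, which contradicts Definition 5. The claim is proved.

For (a), let $F$ be the pair rule with menu $T$. Choose $\bar x$ with every coordinate at the midpoint of a gap of length at least 2, so that $d=d_T(\bar x)\ge\sqrt m$. Apply Lemma 8 to $F$ at $\bar x$. Part (d) gives a vertex $\bar p$ with $Z_{\bar p}=\{\bar p\}$. By part (b), $F(w,y_{\bar p})=\bar p$ whenever $w$ lies between $\bar x$ and the opposite vertex and $0<|w-\bar x|<1-\sigma d$. The radius is therefore at least $d+1-\sigma d$. Let $\sigma\to0$.

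For (b), place agents 1 and 2 at $\bar x$ and send one of their coordinates to infinity. Their distance from $T$ stays at least $\sqrt{m-1}$.

For (c), suppose $f$ commutes with rotations, and put agents $5,\dots,n$ at the origin. Then $M$ and $T(0)$ are unbounded and invariant under rotations. They meet every hyperplane, so they have no gaps. We may then take $x=y=0$ above, and the claim fails for $T(0)$. ■

Combining Theorem 4, Proposition 13 and Theorem 14 gives the final result.

**Corollary 15** *Let $R(n,m)$ be the infimum of the radii of anonymous, cohesive and strategy-proof methods. If $m=1$ or $n\le5$, then*
$$R(n,m)=(\lfloor n/2\rfloor-1)\sqrt m+1,$$
*and the infimum is attained. For $m=1$ or $n=3$, dropping anonymity does not lower it. In the remaining cases,*
$$\max\Big\{\frac{n-1}{2},\ \sqrt m+1\Big\}\le R(n,m)\le(\lfloor n/2\rfloor-1)\sqrt m+1 .$$
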